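# The dimension of $h$-Wasserstein barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the Hausdorff dimension of the $h$-Wasserstein barycenter of $N$ absolutely continuous measures on $\mathbb R^d$ can be when $h$ is only strictly convex. We show that it is at least $\lceil d/N\rceil$, by a non-concentration estimate that involves neither $h$ nor the weights. For $N\ge3$ we construct smooth costs and bounded densities whose barycenter lives on a set of dimension $\lceil (d+1)/N\rceil$. The minimal dimension is therefore exactly $\lceil d/N\rceil$ whenever $N\ge 3$ does not divide $d$. For $N=2$ the barycenter is always absolutely continuous, and we prove a sharp $L^2$ bound for bounded marginal densities.

## 1. Introduction

Wasserstein barycenters, introduced by Agueh and Carlier [AC11], average probability measures by moving their mass. Given $\mu_1,\dots,\mu_N\in\mathcal P(\mathbb R^d)$, $N\ge2$, weights $\lambda_i>0$ with sum one, and a convex function $h$, an *$h$-Wasserstein barycenter* is a solution $\nu$ of
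$$
\min_{\nu\in\mathcal P(\mathbb R^d)}\sum_{i=1}^N\lambda_iW_h(\mu_i,\nu),\qquad W_h(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int h(x-z)\,d\pi(x,z). \tag{1.1}
$$
For $h=|\cdot|^2$, the barycenter of bounded densities has a bounded density [AC11].

Brizzi, Friesecke and Ried [BFR24a] proved that barycenters inherit absolute continuity if $h\in C^2$ and $D^2h>0$. They show that the map from $N$ points to their barycenter has a Lipschitz inverse on the support of an optimal multi-marginal plan. The Lipschitz constant depends on $D^2h$, whereas the problem itself is well posed under strict convexity alone. This suggests the question:

*How much dimension can be lost by taking a barycenter with respect to a strictly convex cost?*

The answer depends on the number of marginals.

- For $N=2$, no dimension is lost.
- For every $N$, the barycenter is absolutely continuous with respect to $\mathcal H^{\lceil d/N\rceil}$.
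- For $N\ge3$, its support can have dimension $\lceil (d+1)/N\rceil$, even if $h\in C^\infty$.

For instance, the least possible dimension of a barycenter of three densities is $1$ in $\mathbb R^2$, $2$ in $\mathbb R^5$, and $34$ in $\mathbb R^{100}$. When $N\ge3$ divides $d$, our two bounds differ by one, and we do not determine the exact value.

The closest earlier results concern particular costs. For $h=|\cdot|^p$, $1<p<\infty$, absolute continuity was proved in [BFR24b]. Brizzi and Portinale [BP26] showed that one absolutely continuous marginal suffices for all such $p$. They also gave $L^q$ bounds under separation conditions on the supports, and counterexamples to such bounds with $N-1$ Dirac marginals. For squared norms, Han and Liu showed that entropy convexity at barycenters characterizes Euclidean norms [HL26a], and that for smooth strongly convex norms it holds up to an error controlled by $D^2h$ [HL26b]. In a different direction, singular barycenters occur on metric graphs, where the underlying space branches [BM26]. We know of no earlier dimension bound valid for all strictly convex costs.

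Section 2 states the results and explains the strategy, and Section 3 collects the tools. The lower bounds are proved in Section 4 and the singular barycenters are constructed in Section 5.

## 2. Main results

### 2.1. Setting and statements

We use the hypotheses of [BFR24a]. A *cost* is a function $h:\mathbb R^d\to\mathbb R$ which is

- $(A_1)$ nonnegative,
- $(A_2)$ strictly convex,
- $(A_3)$ coercive.

The further conditions $(A_4)$, that $h\in C^2$, and $(A_5)$, that $D^2h>0$, are assumed only where stated.

Each $\mu_i$ is supported in a compact set $X_i$. If $\mu_1\ll\mathcal L^d$, the barycenter is unique (Lemma 3.1), and we denote it by $\nu$. We write $|E|=\mathcal L^d(E)$ and
$$k:=\lceil d/N\rceil,\qquad m:=\lceil (d+1)/N\rceil .$$

**Theorem 2.1.** *Let $h$ be any cost and let $\mu_i=\rho_i\mathcal L^d$ for all $i$. Then $\nu\ll\mathcal H^k$. If the $\rho_i$ are bounded, then for every compact $E$ and every $t>0$,*
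$$\nu(E)\le t^{k-d}\sum_{i=1}^N\|\rho_i\|_\infty\,|E+tX_i|. \tag{2.1}$$
*In particular, if each $X_i$ lies in a ball of radius $R$, every ball $B_r$ of radius $r$ satisfies*
$$\nu(B_r)\le 2^d|B_1|\,R^{d-k}\,r^k\sum_{i=1}^N\|\rho_i\|_\infty. \tag{2.2}$$

The exponent $k$ in (2.2) is optimal for all $d$ and $N$; see Remark 4.1. For two marginals, however, concentration of this order can affect only a small part of the mass.

**Theorem 2.2.** *In the setting of Theorem 2.1, let $N=2$. Then $\nu=\rho\mathcal L^d$ for some density $\rho$. If $\rho_1,\rho_2$ are bounded, then*
$$\|\rho\|_{L^2}^2\le\|\rho_1\|_\infty\|\rho_2\|_\infty\,|X_1+X_2|, \tag{2.3}$$
*and the constant $1$ is optimal.*

With three or more marginals, all of the mass can concentrate.

**Theorem 2.3.** *Let $d\ge2$ and $N\ge3$, and fix any weights. Let $\omega$ be a gauge function with $\omega(r)=o(r^m)$ as $r\to0$. There exist an even cost $h\in C^\infty(\mathbb R^d)$ and compactly supported $\mu_1,\dots,\mu_N$ with bounded densities such that*
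$$\dim_{\mathcal H}\operatorname{spt}\nu=m,\qquad\mathcal H^\omega(\operatorname{spt}\nu)=0 .$$

Let $\mathfrak D(d,N)$ be the infimum of $\dim_{\mathcal H}E$ over all costs, all absolutely continuous marginals and all Borel sets $E$ with $\nu(E)>0$. The three theorems give the following.

**Corollary 2.4.** *We have $\mathfrak D(d,2)=d$. For $N\ge3$,*
$$\mathfrak D(d,N)=\lceil d/N\rceil\quad\text{if }N\nmid d,\qquad\quad d/N\le\mathfrak D(d,N)\le d/N+1\quad\text{if }N\mid d .$$

The regularity of $h$ in Theorem 2.3 cannot be raised to analyticity.

**Proposition 2.5.** *If the cost $h$ is real analytic and $\mu_1\ll\mathcal L^d$, then $\nu\ll\mathcal L^d$.*

### 2.2. Proof strategy

Since (2.1) does not involve $h$, we may assume $(A_4)$ and $(A_5)$ when proving it. Let $T_i$ be the optimal map from $\nu$ to $\mu_i$. Second-order optimality says that the expanding subspaces of $DT_1,\dots,DT_N$ have trivial intersection. Hence at almost every point some $DT_i$ has $k$ eigenvalues in $[0,1]$. The remaining eigenvalues may be arbitrarily large, but they are controlled on average because $\mathrm{Id}+tT_i$ is injective.

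For Theorem 2.3 we first allow a different cost for each marginal, and then merge these costs into one. For $d=2$ and $N=3$, optimality rests on the identity
$$(a+b)^2+(a-b)^2-2a^2=2b^2.$$
The barycenter is spread out in $a$ and lies on a zero-dimensional Cantor set in $b$. Each term on the left is assigned to one marginal. The convex term on the right is shared, and it allows all three maps to stretch the Cantor set to positive measure. Piecewise affine versions of the identity let us use it at infinitely many scales at once.

In higher dimension we chain $m$ such identities, so that the negative term of each is cancelled by the preceding one. Only the first block spends a marginal on its negative term. This is why $m$ blocks accommodate $Nm-1$ dimensions.

## 3. Preliminaries

For $\mathbf x=(x_1,\dots,x_N)$, let $\bar x_h(\mathbf x)$ be the minimizer of $z\mapsto\sum_i\lambda_ih(x_i-z)$, and let $c_h(\mathbf x)$ be the minimal value. Both are continuous in $\mathbf x$. We call a plan $\gamma\in\Pi(\mu_1,\dots,\mu_N)$ *optimal* if it minimizes $\int c_h\,d\gamma$. We use the following facts from [BFR24a, Sections 2–4], valid for every cost.

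- Optimal plans exist, and the solutions of (1.1) are exactly the measures $(\bar x_h)_\sharp\gamma$ with $\gamma$ optimal.
- There are $\varphi_i\in C(X_i)$ with $\sum_i\varphi_i(x_i)\le c_h(\mathbf x)$, with equality on the support of every optimal plan.

In particular, this support is $c_h$-monotone: exchanging coordinates between two of its points does not lower their total cost.

**Lemma 3.1.** *If $\mu_1\ll\mathcal L^d$, the barycenter is unique.*

*Proof.* This is the argument of [AC11]. Let $\nu,\nu'$ be barycenters; both have compact support. Each term of (1.1) is convex, hence affine on the segment from $\nu$ to $\nu'$. The average of optimal plans from $\mu_1$ to $\nu$ and to $\nu'$ is therefore optimal. For strictly convex $h$, compact supports and an absolutely continuous source, every optimal plan is induced by a map ([GM96], [San15, Theorem 1.17]). So the two plans coincide. ∎

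The next lemma is the familiar non-crossing property behind displacement interpolation [McC97].

**Lemma 3.2.** *Let $g$ be strictly convex and suppose that $g(x-z)+g(x'-z')\le g(x-z')+g(x'-z)$. If $z+tx=z'+tx'$ for some $t>0$, then $(x,z)=(x',z')$.*

*Proof.* Put $v=x-z$, $v'=x'-z'$ and $\theta=t/(1+t)$. Then $x-z'=(1-\theta)v+\theta v'$ and $x'-z=\theta v+(1-\theta)v'$. Strict convexity forces $v=v'$, and $v-v'=(1+t)(x-x')$. ∎

We need the following form of the inverse Lipschitz estimate of [BFR24a]. The balance relation in (ii) is of the type used in [AC11, KP17, HL26b].

**Lemma 3.3.** *Assume $(A_4)$. Let $\gamma$ be optimal and $K=\bar x_h(\operatorname{spt}\gamma)$.*

*(i) The map $\bar x_h:\operatorname{spt}\gamma\to K$ has a continuous inverse $(T_1,\dots,T_N)$. The maps $z\mapsto Dh(T_iz-z)$ are Lipschitz, and $\mathrm{Id}+tT_i$ is injective for every $t>0$.*

*(ii) If $(A_5)$ also holds, the $T_i$ are Lipschitz. Set $M_i=\lambda_iD^2h(T_iz-z)$ and $S_i=M_i\,DT_i(z)$. For a.e. $z\in K$, the $S_i$ are symmetric and positive semidefinite, and*
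$$\sum_iS_i=\sum_iM_i. \tag{3.1}$$

*Proof.* The functions $\psi_i(y)=\min_{x\in X_i}\{\lambda_ih(x-y)-\varphi_i(x)\}$ are locally semiconcave, and $\sum_i\psi_i\ge0$. Let $\mathbf x\in\operatorname{spt}\gamma$ and $z=\bar x_h(\mathbf x)$. Then $\sum_i\psi_i(z)=0$, and $x_i$ attains the minimum defining $\psi_i(z)$. Thus
$$y\mapsto\lambda_ih(x_i-y)-\psi_i(y)\quad\text{is minimal at }y=z. \tag{3.2}$$

Put $p_i=-\lambda_iDh(x_i-z)$, so that $\sum_ip_i=0$. By (3.2), for $y$ in a fixed large ball,
$$\psi_i(y)-\psi_i(z)-p_i\cdot(y-z)\le C|y-z|^2 .$$
The left-hand sides have nonnegative sum, so each has modulus at most $NC|y-z|^2$. Hence $p_i=D\psi_i(z)$. Comparing the expansions at $z,z'\in K$ on the ball $B(z,|z-z'|)$ shows that $D\psi_i$ is Lipschitz on $K$.

Since $Dh$ is injective, $z$ determines $x_i=T_iz$ through
$$\lambda_iDh(T_iz-z)=-D\psi_i(z). \tag{3.3}$$
The inverse is continuous by compactness. Adding (3.2) for two points of $K$ gives the hypothesis of Lemma 3.2, which completes (i).

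Under $(A_5)$, $Dh$ is a diffeomorphism onto its image, so $T_i$ is Lipschitz. By Alexandrov's theorem, at a.e. point $\psi_i$ has a second-order expansion whose symmetric matrix $D^2\psi_i$ is also the derivative of $D\psi_i$. At such density points of $K$, (3.3) gives $S_i=M_i-D^2\psi_i$, which is nonnegative by (3.2). Differentiating the identity $\sum_iD\psi_i=0$ along $K$ gives (3.1). ∎

We shall use the standard regularized maximum of smooth convex functions $F_1,\dots,F_q$:
$$\mathfrak m(F_1,\dots,F_q)=\mathbb E\max_j(F_j+\zeta_j).$$
Here the $\zeta_j$ are independent, with a common smooth even density supported in $[-1,1]$. This function is smooth and convex. It is at least $\max_jF_j$, and it equals $F_j$ wherever $F_j$ exceeds all other entries by $2$. Its Hessian dominates a convex combination of the $D^2F_j$.

Moreover, *if $\mathfrak m(F_1,\dots,F_q)$ is affine on a segment, then so is some $F_j$*. Indeed, $\max_j(F_j+\zeta_j)$ is then affine there for some $\zeta$, and an entry attaining this maximum at the midpoint must be affine.

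**Lemma 3.4** (Merging costs). *Let $h_1,\dots,h_N$ be smooth and strictly convex, let $K\subset\mathbb R^d$ be compact, and let $T_i:K\to\mathbb R^d$ and $f_i:K\to\mathbb R$ be continuous. Suppose that*
$$\sum_ih_i(T_iz_i-y)\ge\sum_if_i(z_i)\qquad(z_1,\dots,z_N\in K,\ y\in\mathbb R^d), \tag{3.4}$$
*with equality if $z_1=\dots=z_N=y$. Then there are an even smooth cost $h$ and vectors $o_i$ such that every $\nu\in\mathcal P(K)$ is an $h$-Wasserstein barycenter of the measures $\mu_i=(T_i+o_i)_\sharp\nu$. If all $D^2h_i>0$ and evenness is not required when $N=2$, one can also have $(A_5)$. For $N=2$, evenness is omitted throughout.*

*Proof.* Let $N\ge3$. Choose $o_i$ with $\sum_i\lambda_io_i=0$ such that the $2N$ points $\pm o_i$ are distinct. After dilating them, we may assume that on $o_i+(T_i-\mathrm{Id})(K)$ the tangent plane of $|w|^2/2$ at $o_i$ exceeds those at the other $2N-1$ points by $4$. Put
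$$H_i(w)=\frac{\kappa}{\lambda_i}h_i(w-o_i)+o_i\cdot w-\frac{|o_i|^2}2,\qquad h(w)=c+\mathfrak m\big((H_i(\pm w))_{i,\pm},\ |w|^2-c\big).$$
This is an even smooth cost, and it satisfies $(A_5)$ if all $D^2h_i>0$. For $N=2$, omit the points $-o_i$ and the entries $H_i(-w)$.

We have $h\ge H_i+c$. For small $\kappa>0$ and large $c$, equality holds on $o_i+(T_i-\mathrm{Id})(K)$. Since $\sum_i\lambda_io_i\cdot y=0$, (3.4) yields continuous functions $\tilde f_i$ with
$$\sum_i\lambda_ih(T_iz_i+o_i-y)\ge\sum_i\tilde f_i(z_i),$$
again with equality on the diagonal.

By the gluing lemma, any couplings of the $\mu_i$ with a competitor $\nu'$ can be realized as $(T_iZ_i+o_i,Y)$, where $Z_i\sim\nu$ and $Y\sim\nu'$. So the value of (1.1) at $\nu'$ is at least $\sum_i\int\tilde f_i\,d\nu$. This value is attained at $\nu$. ∎

## 4. Non-concentration of the barycenter

*Proof of Theorem 2.1.* **Step 1.** Assume $(A_4)$, $(A_5)$ and bounded densities, and use the notation of Lemma 3.3. For Borel $E\subset K$, the area formula gives
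$$\nu(E)\le\mu_i(T_iE)\le\|\rho_i\|_\infty\int_E\det DT_i .$$
Thus $\nu=\rho\mathcal L^d$, and
$$\rho\le\|\rho_i\|_\infty\det DT_i\quad\text{a.e. on }K,\text{ for every }i. \tag{4.1}$$

Fix a point at which Lemma 3.3(ii) applies. The matrix $DT_i=M_i^{-1}S_i$ is self-adjoint for the scalar product $M_i$ and has nonnegative eigenvalues. Let $U_i$ be the span of its eigenvectors with eigenvalue greater than $1$. The form $S_i-M_i$ is positive definite on $U_i$, so (3.1) implies $\bigcap_iU_i=\{0\}$. Hence some $U_i$ has codimension at least $k$.

For this $i$, at least $k$ eigenvalues $\tau$ of $DT_i$ satisfy $\tau\le1\le1+t\tau$. All eigenvalues satisfy $\tau\le t^{-1}(1+t\tau)$. By (4.1),
$$\rho\le t^{k-d}\sum_i\|\rho_i\|_\infty\det(I+tDT_i)\quad\text{a.e. on }K.$$
The map $\mathrm{Id}+tT_i$ is Lipschitz and injective, and it sends $E\cap K$ into $E+tX_i$. Integrating over $E\cap K$ proves (2.1).

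**Step 2.** For a general cost, let $h_n=h*\chi_n+|\cdot|^2/n$, with even mollifiers $\chi_n$. These costs satisfy $(A_4)$ and $(A_5)$, and $h\le h_n\to h$ locally uniformly. By coercivity, their barycenters $\nu_n$ are supported in a fixed closed ball, which we take to contain $\operatorname{spt}\nu$.

On the probability measures on that ball, the functionals (1.1) are weakly continuous and converge uniformly. Lemma 3.1 therefore gives $\nu_n\rightharpoonup\nu$. Apply Step 1 to the closed $\varepsilon$-neighbourhood of $E$, let $n\to\infty$, and then let $\varepsilon\to0$. This proves (2.1). The choice $t=r/R$ gives (2.2), which implies $\nu\ll\mathcal H^k$.

**Step 3.** For unbounded densities, restrict $\gamma$ to $\{\rho_i(x_i)\le L\text{ for all }i\}$ and normalize. The resulting plan is concentrated where $\sum_i\varphi_i=c_h$, so it is optimal for its own marginals. These have bounded densities. Letting $L\to\infty$ gives $\nu\ll\mathcal H^k$. ∎

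*Proof of Theorem 2.2.* By Steps 2 and 3 above and weak lower semicontinuity of the $L^2$ norm, it suffices to prove (2.3) in the situation of Step 1. We claim that a.e. on $\{\rho>0\}$,
$$\det DT_1\,\det DT_2\le\det(DT_1+DT_2). \tag{4.2}$$

By (4.1), the $S_i$ are positive definite there. A common congruence of the $M_i$ and $S_i$ changes the $DT_i$ by a common similarity, so we may assume $M_1+M_2=S_1+S_2=I$. Then $P=M_1M_2^{-1}$ and $Q=S_1S_2^{-1}$ are symmetric and positive definite, and
$$DT_1+DT_2=M_1^{-1}(P+Q)S_2,\qquad M_2^{-1}=I+P,\qquad S_1^{-1}=I+Q^{-1}.$$
Since $Q^{-1}\ge(P+Q)^{-1}$, we get
$$\frac{\det(DT_1+DT_2)}{\det DT_1\det DT_2}=\frac{\det(P+Q)\det(I+Q^{-1})}{\det(I+P)}\ge\frac{\det(I+P+Q)}{\det(I+P)}\ge1 .$$

Next, $c_h(x_1,x_2)=g(x_1-x_2)$, where $g(w)=\min_v\{\lambda_1h(w+v)+\lambda_2h(v)\}$ is strictly convex. By $c_h$-monotonicity and Lemma 3.2, the map $T_1+T_2:K\to X_1+X_2$ is injective. Now (4.1), (4.2) and the area formula give (2.3). Optimality is shown in the next remark. ∎

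**Remark 4.1** (Sharpness of (2.2) and (2.3)). Partition $\{1,\dots,d\}$ into sets $I_1,\dots,I_N$, possibly empty, with at most $k$ elements each. Fix $\tau,\varepsilon\in(0,1)$. Let $T_i=\operatorname{diag}(\tau_{ij})_j$, where $\tau_{ij}=\tau$ for $j\in I_i$ and $\tau_{ij}=1/\varepsilon$ otherwise. Choose $c_{ij}>0$ with $\sum_ic_{ij}(\tau_{ij}-1)=0$ for each $j$, and set
$$h_i(v)=\sum_jc_{ij}v_j^2,\qquad\Theta_i(y)=\sum_jc_{ij}(\tau_{ij}-1)y_j^2 .$$
Then $\sum_i\Theta_i=0$, and $y\mapsto\Theta_i(y)+h_i(T_iz-y)$ is minimal at $y=z$. So (3.4) holds with $f_i(z)$ equal to this minimum.

By Lemma 3.4, the uniform measure on $[0,\varepsilon]^d$ is the barycenter of uniform measures on boxes with sides at most $1$ and densities $(\tau\varepsilon)^{-\#I_i}\le(\tau\varepsilon)^{-k}$. Letting $\varepsilon\to0$ shows that no estimate of the form (2.2), with a constant independent of $h$, holds with an exponent larger than $k$.

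For $N=2$, the two sides of (2.3) are $\varepsilon^{-d}$ and $(\tau\varepsilon)^{-d}(1+\tau\varepsilon)^d$. Their ratio tends to $1$ as $\varepsilon\to0$ and $\tau\to1$.

*Proof of Proposition 2.5.* We claim that every connected analytic submanifold $V\subset\mathbb R^d$ is a countable union of sets on which $Dh$ is bi-Lipschitz. We use induction on $\dim V$, the case of a point being trivial.

Since $Dh|_V$ is injective, the constant rank theorem shows that its Gram determinant $G$ does not vanish identically. Near points with $G\neq0$, the map $Dh|_V$ is bi-Lipschitz. In a chart, the zero set of the analytic function $G$ is covered by the countably many analytic hypersurfaces $\{\partial^\alpha G=0,\ D\partial^\alpha G\ne0\}$. The induction hypothesis applies to their components, and the claim follows.

Take $V=\mathbb R^d$. By Lemma 3.3(i), $K$ is then a countable union of sets on which $T_1$ is Lipschitz. Hence $|E|=0$ implies $\nu(E)\le\mu_1(T_1(E\cap K))=0$. ∎

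## 5. Singular barycenters and proof of Theorem 2.3

Let $N\ge3$ and $d\ge2$. Write $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$, where $d_1=d$ if $m=1$, and otherwise
$$d_1=N-1,\qquad d_2=\dots=d_{m-1}=N,\qquad d_m=d+1-(m-1)N .$$
Thus $d_1\le N-1$, all $d_l$ lie in $\{1,\dots,N\}$, and $d_l\ge2$ for $l<m$.

In each block we use the orthogonal integer basis $e_0=(1,\dots,1)$ and $e_r=(1,\dots,1,-r,0,\dots,0)$, where $e_r$ begins with $r$ ones. Writing $z=(z^1,\dots,z^m)$, we define linear forms $a_l,b_{lr}$ by
$$z^l=a_l\,e_0+\sum_{r=1}^{d_l-1}b_{lr}\,e_r .$$
Note that $|e_1|^2=2$ and $\sum_{r\ge1}|(e_r)_j|=d_l-1$.

To marginal $i$ we attach the linear forms
$$\ell_{il}(z)=z^l_{\min(i,d_l)},\qquad\text{except that }\ \ell_{N1}=a_1 .$$
For fixed $i$, the forms $\ell_{il}$ and $b_{lr}$ together are a basis of the dual space. We also define signs by $s_{1l1}=1$ and $s_{2l1}=-1$ for $l<m$, and $s_{ilr}=0$ in all other cases. Terms multiplied by a zero sign are omitted.

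### 5.1. An inequality at one scale

For $\delta>0$, let $A_\delta$ be the piecewise affine interpolation of $t^2$ on $\delta\mathbb Z$, and let
$$B_\delta(t)=\max_{s\in\delta\mathbb Z}(2st-s^2)=t^2-\operatorname{dist}(t,\delta\mathbb Z)^2 .$$
Both functions are convex. The difference $A_\delta(t)-t^2$ is even and $\delta$-periodic, with values in $[0,\delta^2/4]$.

Fix $\eta\le1/16$ with $1/\eta\in\mathbb N$, and numbers $\Delta_1,\dots,\Delta_m>0$. Put
$$\delta_l=\eta\Delta_l,\qquad\varepsilon_l=\Delta_l/\delta_{l+1}\quad(l<m),\qquad\sigma_{ilr}=b_{lr}+s_{ilr}\,\varepsilon_l\,a_{l+1}.$$
By triangularity, the forms $\ell_{il},\sigma_{ilr}$ are again a basis for each $i$.

Let $\tilde A_l$ be the convolution of $A_{\delta_l}$ with a smooth even probability density supported in $\{\eta\delta_l\le|t|\le2\eta\delta_l\}$. It is smooth and convex, and has the following properties.

- The difference $\tilde A_l(t)-t^2$ is nonnegative and $\delta_l$-periodic.
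- $\tilde A_l=A_{\delta_l}$ at distance at least $2\eta\delta_l$ from $\delta_l\mathbb Z$.
- $\tilde A_l'=2j\delta_l$ within distance $\eta\delta_l$ of $j\delta_l$, for $j\in\mathbb Z$.
- $2\tilde A_l(t)\ge A_{\delta_l}(t+\beta)+A_{\delta_l}(t-\beta)$ whenever $|\beta|\le\eta\delta_l$.

Call a point $z$ *good* if, for all $l$ and $r$,
$$\operatorname{dist}(a_l,\delta_l\mathbb Z)\ge3\eta\delta_l,\qquad\operatorname{dist}(b_{lr},\Delta_l\mathbb Z)\le\eta\delta_l/d .$$
Its *index* consists of the integers $j_l=\lfloor a_l/\delta_l\rfloor$ and the points $\bar b_{lr}\in\Delta_l\mathbb Z$ nearest to $b_{lr}$.

We consider functions of the form
$$\Theta_i=\sum_l\theta_{il}\circ\ell_{il}+\sum_{l,r}\theta_{ilr}\circ\sigma_{ilr}. \tag{5.1}$$
Here $\theta_{il}$ is a negative multiple of $\tilde A_l$, except that $\theta_{N1}$ is a positive multiple of $\tilde A_1$. The function $\theta_{ilr}$ is a positive multiple of $A_{\Delta_l}$ if $s_{ilr}\neq0$, and of $B_{\Delta_l}$ otherwise. The *$i$-slopes* of a point $y$ are the $d$ numbers $\theta_{il}'(\ell_{il}y)$ and $\theta_{ilr}'(\sigma_{ilr}y)$, when they exist.

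**Lemma 5.1.** *The multiples in (5.1) can be chosen so that the following hold.*

*(a) $\sum_i\Theta_i\le0$, with equality at good points.*

*(b) All slopes exist at good points. For each fixed $i$, two good points have the same $i$-slopes if and only if they have the same index.*

*(c) If $\sum_i\Theta_i(y)=0$, the $3$-slopes of $y$ exist. If they agree with those of a good point $z$, then all slopes of $y$ exist and agree with those of $z$.*

*Proof.* **(a)** Define
$$E_l=\sum_j\tilde A_l(z^l_j)-d_l\tilde A_l(a_l)-\sum_r|e_r|^2B_{\Delta_l}(b_{lr}).$$
Let $n_r$ be a point of $\delta_l\mathbb Z$ nearest to $b_{lr}$, and put $\hat z=z^l-\sum_rn_re_r$. Then $z^l-\hat z\in\delta_l\mathbb Z^{d_l}$ and $|z^l|^2-|\hat z|^2=\sum_r|e_r|^2B_{\delta_l}(b_{lr})$. By periodicity,
$$E_l=\Big[\sum_j\tilde A_l(\hat z_j)-d_l\tilde A_l(a_l)\Big]+\sum_r|e_r|^2(B_{\delta_l}-B_{\Delta_l})(b_{lr}). \tag{5.2}$$
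The bracket is nonnegative by Jensen's inequality, since the $\hat z_j$ have mean $a_l$. The other terms are nonnegative because $\Delta_l\mathbb Z\subset\delta_l\mathbb Z$. At a good point we have $n_r=\bar b_{lr}$ and $|\hat z_j-a_l|\le\eta\delta_l$, so $E_l=0$.

For $l<m$, write $a=a_{l+1}$, $b=b_{l1}$, $\varepsilon=\varepsilon_l$ and $\beta=\operatorname{dist}(b,\Delta_l\mathbb Z)$. Define
$$E_l'=2\varepsilon^2\tilde A_{l+1}(a)+2B_{\Delta_l}(b)-A_{\Delta_l}(b+\varepsilon a)-A_{\Delta_l}(b-\varepsilon a).$$
Periodicity, evenness and scaling give
$$E_l'=\varepsilon^2\big[2\tilde A_{l+1}(a)-A_{\delta_{l+1}}(a+\beta/\varepsilon)-A_{\delta_{l+1}}(a-\beta/\varepsilon)\big].$$
Since $\delta_l/\varepsilon=\eta\delta_{l+1}$, this is nonnegative if $\beta\le\delta_l$, and it vanishes at good points. In all cases $E'_l\ge-2\beta^2-\Delta_l^2/2\ge-\Delta_l^2$. If $\beta>\delta_l$, then (5.2) gives $E_l\ge2(\beta^2-\delta_l^2/4)\ge\eta^2\Delta_l^2$. Hence $E_l'\ge-\eta^{-2}E_l$ everywhere.

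Set $w_m=1$ and, going downwards, $w_l'=d_{l+1}w_{l+1}/(2\varepsilon_l^2)$ and $w_l=2\eta^{-2}w_l'$. Then
$$\mathcal E:=\sum_lw_lE_l+\sum_{l<m}w_l'E_l'\ \ge\ \frac12\sum_lw_lE_l\ \ge\ 0, \tag{5.3}$$
and $\mathcal E=0$ at good points.

For $l\ge2$, the term $-w_ld_l\tilde A_l(a_l)$ cancels against $w'_{l-1}E'_{l-1}$. So $-\mathcal E$ is a combination, with strictly positive coefficients, of the terms
$$-\tilde A_l(z^l_j),\qquad\tilde A_1(a_1),\qquad A_{\Delta_l}(b_{l1}\pm\varepsilon_la_{l+1}),\qquad B_{\Delta_l}(b_{lr}).$$
Share each term equally among the $\Theta_i$ in which it occurs according to (5.1). Every term occurs at least once, because $d_1\le N-1$, $d_l\le N$ and $N\ge3$. Then $\sum_i\Theta_i=-\mathcal E$.

**(b)** At a good point,
$$B_{\Delta_l}'(b_{lr})=2\bar b_{lr},\qquad\tilde A_l'(z^l_j)=\tilde A_l'(a_l)+2\sum_r\bar b_{lr}(e_r)_j, \tag{5.4}$$
$$\tilde A_l'(a_l)=(2j_l+1)\delta_l,\qquad A_{\Delta_l}'(b_{l1}\pm\varepsilon_la_{l+1})=2\bar b_{l1}\pm(2j_{l+1}+1)\Delta_l. \tag{5.5}$$
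So the index determines the slopes. Conversely, the $i$-slopes determine first the $\bar b_{lr}$ and then $j_l$, successively for $l=m,\dots,1$.

**(c)** By (5.3), all terms of (5.2) vanish at $y$. Hence each $b_{lr}(y)$ is within $\delta_l/2$ of a point $\bar b_{lr}\in\Delta_l\mathbb Z$, which we may take as $n_r$. Equality in Jensen's inequality shows that $\tilde A_l'$ takes the same value at $a_l(y)$ and at all $\hat y_j$. Thus (5.4) holds at $y$. Since all $s_{3lr}$ vanish, the $3$-slopes exist.

If they agree with those of $z$, then $y$ and $z$ have the same $\bar b_{lr}$ and the same $\tilde A_l'(a_l)$. By monotonicity of $\tilde A_l'$,
$$a_l(y)/\delta_l\in[j_l+\eta,\ j_l+1-\eta],\qquad j_l=j_l(z).$$
Since $|b_{l1}(y)-\bar b_{l1}|\le\eta\Delta_l/2$, the formulas (5.5) also hold at $y$. ∎

### 5.2. The measures

Replacing $\omega$ near $0$ by its maximum with $r^m/\log(1/r)$, we may assume that $\mathcal H^\omega$-null sets have dimension at most $m$.

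Let $\eta_n=2^{-n-3}$, $R_0=1$ and $L_{0l}=1$. For $n=1,2,\dots$, and for $l=m,\dots,1$ in this order, define
$$J_{nl}=\frac1{\delta_{n,l+1}}\quad(J_{nm}=1),\qquad P_{nl}=\frac{J_{nl}}{\eta_n},\qquad L_{nl}=\frac{(1-\eta_n)L_{n-1,l}}{P_{nl}+2J_{nl}} .$$
Then choose a negative power of two $\Delta_{nl}$ such that
$$P_{nl}\Delta_{nl}\le\min\Big\{\frac{R_{n-1}}2,\ \frac{\eta_{n+1}L_{nl}}{8d}\Big\}, \tag{5.6}$$
and put $\delta_{nl}=\eta_n\Delta_{nl}$. After all $l$ have been treated, choose $0<R_n\le\min_l\eta_n\delta_{nl}/d$. One further smallness condition on $R_n$ is imposed below.

*Level $n$* refers to Section 5.1 with parameters $\eta_n$ and $\Delta_{nl}$. Note that $\varepsilon_{nl}=J_{nl}\Delta_{nl}\to0$.

We define $\nu$ as the law of a random point $z$ whose coordinates are given by the following independent variables.

- The coordinate $a_l$ is uniform on $F_l=\{a\in[0,1]:\operatorname{dist}(a,\delta_{nl}\mathbb Z)\ge3\eta_n\delta_{nl}\text{ for all }n\}$. This compact set has length at least $1-6\sum_n\eta_n=1/4$.
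- The coordinate $b_{lr}$ equals $\sum_n\xi_{nlr}\Delta_{nl}$, where the digit $\xi_{nlr}$ is uniform on $\{0,\dots,P_{nl}-1\}$.

Let $K$ be the compact set of all possible values of $z$.

Since $R_n\le R_{n-1}/2$, (5.6) shows that the tail of $b_{lr}$ after the $n$-th term is at most $R_n<\Delta_{nl}$. So $b_{lr}\in[0,1]$ determines its digits. Moreover, every point of $K$ is good at every level $n$, with $\bar b_{lr}$ equal to the $n$-th partial sum. We write $j_{nl}=\lfloor a_l/\delta_{nl}\rfloor$.

Let $\mathcal Q_n$ be the partition of $K$ according to the level-$n$ index, and let $\mathcal Q_0=\{K\}$. These are nested finite partitions into compact sets, which we call *cells*.

The set $K$ is covered by $Q_n\lceil1/R_n\rceil^m$ sets of diameter at most $C_dR_n$, where $Q_n$ counts the choices of all digits up to level $n$. The number $Q_n$ is fixed before $R_n$ is chosen. We may therefore require
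$$Q_n\lceil1/R_n\rceil^m\,\omega(C_dR_n)\le1/n .$$
Then $\mathcal H^\omega(K)=0$. The projection of $\nu$ to $(a_1,\dots,a_m)$ is absolutely continuous, so
$$\mathcal H^\omega(\operatorname{spt}\nu)=0,\qquad\dim_{\mathcal H}\operatorname{spt}\nu=m. \tag{5.7}$$

We now define the transport maps. On $K$, set
$$u_{ilr}=\sum_nD_{nilr}L_{nl},\qquad D_{nilr}=\xi_{nlr}+s_{ilr}\,j_{n,l+1}+J_{nl}\in\{0,\dots,P_{nl}+2J_{nl}-1\}.$$
By telescoping, the tail of this series satisfies
$$0\le\sum_{q>n}D_{qilr}L_{ql}\le\sum_{q>n}\big((1-\eta_q)L_{q-1,l}-L_{ql}\big)\le(1-\eta_{n+1})L_{nl}. \tag{5.8}$$
Let $T_iz=z+v_i(z)$, where the continuous map $v_i:K\to\mathbb R^d$ is determined by
$$b_{lr}(v_i(z))=u_{ilr}(z),\qquad\ell_{il}(v_i(z))=\begin{cases}\ell_{il}(z)&\text{if }(i,l)=(N,1),\\-\tfrac12\ell_{il}(z)&\text{otherwise.}\end{cases}$$
Since $u_{ilr}\in[0,1]$ and $|\ell_{il}(z)|\le d$, we have $|a_l(v_i(z))|\le2d$.

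**Lemma 5.2.** *Each measure $(T_i)_\sharp\nu$ has a bounded density.*

*Proof.* Fix $i$ and $l$, and condition on $z^{l+1},\dots,z^m$. This fixes the blocks of $T_iz$ with number greater than $l$. It suffices to bound the conditional density of block $l$ uniformly.

The variables $u_{ilr}$, $1\le r<d_l$, are conditionally independent. The possible values of the $n$-th partial sum of $u_{ilr}$ are $L_{nl}$-separated. Each has probability
$$\prod_{q\le n}P_{ql}^{-1}\le C_0L_{nl},\qquad C_0:=\prod_{q\ge1}\frac{1+2\eta_q}{1-\eta_q}<\infty .$$
Letting $n\to\infty$ and using (5.8), we see that $u_{ilr}$ has conditional density at most $C_0$.

Both $b_{lr}$ and $u_{ilr}$ increase with the lexicographic order of the digits $(\xi_{nlr})_n$. Confining their sum to an interval therefore confines $u_{ilr}$ to an interval of no greater length. So $b_{lr}(T_iz)$ also has conditional density at most $C_0$.

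Finally, condition in addition on all the $b_{lr}$ in block $l$. Then $\ell_{il}(T_iz)$ is a translate of $a_l/2$ or $2a_l$, and has density at most $8$. ∎

### 5.3. Construction of the costs

We shall find one family of convex costs for each level, such that the same maps $T_i$ are optimal for all of them. Their sum will be strictly convex.

**Definition 5.3.** Let $\mathcal Q$ be a finite partition of a compact set $C\subset K$ into compact cells. A *calibration* of $(C,\mathcal Q)$ consists of smooth convex coercive functions $g_i$ on $\mathbb R^d$, continuous functions $f_i$ on $C$, and affine functions $\alpha_{i,Q}$ for $Q\in\mathcal Q$, such that:

- **(C1)** $\alpha_{i,Q}\le g_i$. For $z\in C$, equality holds at $v_i(z)$ if and only if $z\in Q$.
- **(C2)** $\sum_i\alpha_{i,Q}(T_iz_i-y)=\sum_if_i(z_i)$ for all $y\in\mathbb R^d$ and $z_1,\dots,z_N\in Q$.
- **(C3)** $\sum_ig_i(T_iz_i-y)>\sum_if_i(z_i)$ for all $y\in\mathbb R^d$, whenever $z_1,\dots,z_N\in C$ do not all lie in one cell.

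These conditions imply (3.4) for $(g_i,f_i)$ on $C$, with equality on the diagonal.

**Lemma 5.4.** *For every $n\ge1$ and $C\in\mathcal Q_{n-1}$, there is a calibration $(g_i^C,f_i^C,\alpha^C_{i,Q})$ of $(C,\mathcal Q_n|_C)$. These can be chosen so that, given any nondegenerate segment, none of the level-$n$ functions $g_i^C$ is affine on it once $n$ is large enough.*

*Proof.* Take the functions $\Theta_i$ of Lemma 5.1 at level $n$.

**Step 1: one-dimensional costs.** Let $\theta\circ\ell$ be one of the $d$ terms of $\Theta_i$. We construct a smooth convex coercive $g:\mathbb R\to\mathbb R$ with the following property. For $z\in C$, $t=\ell(z)$ and $s=\ell(v_i(z))$,
$$g'(s)=\theta'(t),\qquad\theta(y)+g(t+s-y)\ge\theta(t)+g(s)\quad(y\in\mathbb R), \tag{5.9}$$
and equality at a differentiability point $y$ of $\theta$ forces $\theta'(y)=\theta'(t)$. If $\theta$ is convex, all of this follows from $g'(s)=\theta'(t)$ by adding two tangent line inequalities.

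If $\theta=\theta_{N1}$, then $s=t$, and we take $g=\theta$.

If $\theta=-c\tilde A_l$, then $s=-t/2$, and we take $g(s)=\frac c2\tilde A_l(-2s)$. The inequality becomes $\tilde A_l(t)+\tilde A_l(2y-t)\ge2\tilde A_l(y)$. It holds by convexity, and equality forces $\tilde A_l'(y)=\tilde A_l'(t)$.

It remains to treat $\ell=\sigma_{ilr}$. On $C$, the $(n-1)$-th partial sums of $b_{lr}$ and $u_{ilr}$ are constant. Denote the latter by $u_0$, and write $D=D_{nilr}(z)$. By (5.4) and (5.5), $\theta'(t)$ is a strictly increasing function of $D$ alone. By (5.6),
$$|s-u_{ilr}(z)|\le 2d\,J_{nl}\Delta_{nl}\le\tfrac14\eta_{n+1}L_{nl}.$$
Together with (5.8), this gives
$$s\in u_0+L_{nl}\big[D-\tfrac14\eta_{n+1},\ D+1-\tfrac34\eta_{n+1}\big].$$
These finitely many closed intervals are pairwise disjoint. We can therefore choose a smooth nondecreasing surjection $g':\mathbb R\to\mathbb R$ which takes the required constant value on each of them and is strictly increasing elsewhere.

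**Step 2: definition of the calibration.** Let $g_i^C$ be the sum of the $d$ functions $g\circ\ell$, and put $f_i^C(z)=\Theta_i(z)+g_i^C(v_i(z))$. The function $g_i^C$ is coercive because the forms $\ell$ are a basis.

None of the functions $g$ is affine on an interval of length $2^{-n}$. As $n\to\infty$, the forms $\ell_{il},\sigma_{ilr}$ converge to the basis $\ell_{il},b_{lr}$. This proves the assertion about segments.

By (5.9), $Dg_i^C(v_i(z))=D\Theta_i(z)$ on $C$. By Lemma 5.1(b), this vector has a constant value $p_{i,Q}$ on each cell $Q$, and different cells give different values. Hence $g_i^C$ has a common tangent plane $\alpha^C_{i,Q}$ along $v_i(Q)$, and (C1) holds.

Each $\theta$ is convex or concave and has constant derivative on $\ell(Q)$. So $\Theta_i$ agrees on $Q$ with an affine function $\bar\Theta_i$ of gradient $p_{i,Q}$. By Lemma 5.1(a), both $\sum_i\Theta_i$ and its gradient vanish on $Q$, so $\sum_i\bar\Theta_i\equiv0$. For $z_i\in Q$,
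$$\alpha^C_{i,Q}(T_iz_i-y)-f_i^C(z_i)=p_{i,Q}\cdot(z_i-y)-\bar\Theta_i(z_i)=-\bar\Theta_i(y).$$
Summing over $i$ gives (C2).

**Step 3: strictness.** For arbitrary $z_i\in C$ and $y\in\mathbb R^d$, (5.9) and Lemma 5.1(a) give
$$\sum_ig_i^C(T_iz_i-y)\ge\sum_if_i^C(z_i)-\sum_i\Theta_i(y)\ge\sum_if_i^C(z_i).$$
Suppose equality holds throughout. Then $\sum_i\Theta_i(y)=0$, and every instance of (5.9) used here is an equality.

By Lemma 5.1(c), the $3$-slopes of $y$ exist. By the equality case in Step 1, they agree with those of $z_3$. Lemma 5.1(c) then shows that all slopes of $y$ exist and agree with those of $z_3$. Applying the equality case for marginal $i$, we find that $z_i$ and $z_3$ have the same $i$-slopes. By Lemma 5.1(b) they lie in the same cell. This proves (C3). ∎

**Lemma 5.5.** *For every $n\ge1$ there is a calibration $(g_i^n,f_i^n,\alpha^n_{i,Q})$ of $(K,\mathcal Q_n)$. Given any nondegenerate segment, $g_i^n$ is not affine on it for $n$ large.*

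*Proof.* For $n=1$, use Lemma 5.4. Suppose level $n-1$ has been constructed. Fix $c$ such that $|v|^2-c\le g_i^C(v)-2$ on $v_i(C)$, for all $i$ and all $C\in\mathcal Q_{n-1}$. For large $\Lambda$, define
$$g_i^n=\mathfrak m\Big(\big(\Lambda\alpha^{n-1}_{i,C}+g_i^C\big)_{C\in\mathcal Q_{n-1}},\ \Lambda g_i^{n-1}+|\cdot|^2-c\Big),$$
$$f_i^n=\Lambda f_i^{n-1}+f_i^C\ \text{ on }C,\qquad\alpha^n_{i,Q}=\Lambda\alpha^{n-1}_{i,C}+\alpha^C_{i,Q}\ \text{ for }Q\subset C .$$
The functions $g_i^n$ are smooth, convex and coercive.

By (C1) at level $n-1$ and compactness, the entry indexed by $C$ exceeds all the others by $2$ on $v_i(C)$ once $\Lambda$ is large. So $g_i^n$ equals this entry there, and (C1) follows from (C1) for the calibration of $C$. Condition (C2) follows by addition.

For (C3), suppose first that the $z_i$ lie in one $C\in\mathcal Q_{n-1}$, but not in one cell of $\mathcal Q_n$. Then we combine the bound $g_i^n\ge\Lambda\alpha^{n-1}_{i,C}+g_i^C$ with (C2) at level $n-1$ and (C3) for $C$.

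Suppose instead that the $z_i$ do not lie in one cell of $\mathcal Q_{n-1}$. By compactness and coercivity, the difference between the two sides of (C3) at level $n-1$ is at least some $\vartheta>0$, uniformly in these $z_i$ and in $y$. Since $g_i^n\ge\Lambda g_i^{n-1}-c$, the difference at level $n$ is at least
$$\Lambda\vartheta-Nc-\sum_i\max_C\|f_i^C\|_\infty .$$
This is positive for large $\Lambda$.

Finally, the last entry of the regularized maximum is strictly convex. So if $g_i^n$ is affine on a segment, some $g_i^C$ is affine on it. Lemma 5.4 excludes this for large $n$. ∎

*Proof of Theorem 2.3.* Choose $\kappa_n>0$ such that $\kappa_n\big(\|g_i^n\|_{C^n(B(0,n))}+\|f_i^n\|_\infty\big)\le2^{-n}$ for all $i$, and set
$$h_i=\sum_n\kappa_ng_i^n,\qquad f_i=\sum_n\kappa_nf_i^n .$$
The $h_i$ are smooth and convex. By Lemma 5.5 they are not affine on any nondegenerate segment, so they are strictly convex. Each level satisfies (3.4) with equality on the diagonal, and hence so does the sum.

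Lemma 3.4 now provides an even smooth cost $h$ for which $\nu$ is a barycenter of the measures $\mu_i=(T_i+o_i)_\sharp\nu$. These have compact support and, by Lemma 5.2, bounded densities. The barycenter is unique by Lemma 3.1, and its support satisfies (5.7). ∎
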